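\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\let\sm\smallsetminus
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On Singleton Ratios and Truncated Modular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Let $a$ be an element of an $n$-element set. A polymatroid $f$ on this set
is $a$-reduced if none of its non-zero summands vanishes at $a$. Csirmaz
showed that the supremum $\lambda_n$ of the singleton ratios $f(b)/f(a)$ of
such polymatroids lies between $n/(2\log_2 n)$ and $2^{2^n}$. We give a short
proof of this theorem. The lower bound, in the stronger form
$\lambda_n\ge n-2$, comes from a single truncated modular function. Changing
the weights of this function gives $\lambda_n\ge 2^{\lfloor n/2\rfloor-1}$,
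which confirms Csirmaz's conjecture that the growth is at least exponential.
\end{abstract}

\section{Introduction}

Monotone submodular functions that vanish on the empty set, or
\emph{polymatroids}, include the rank functions of matroids and the joint
entropies of random variables. On a fixed ground set they form a polyhedral
cone, and the question of how they split into sums goes back to J.~Edmonds
\cite{edmonds}. The indecomposable ones are numerous and hard to describe,
see \cite{enum,haiman,manyrays}.

L.~Csirmaz \cite{csirmaz} asked how much larger than $f(a)$ another singleton
value $f(b)$ can be once all summands of $f$ that ignore $a$ have been
removed. He placed the answer $\lambda_n$ between $n/(2\log_2 n)$ and
$2^{2^n}$. His lower bound comes from secret sharing. It prescribes a system
of independence and dependence conditions, derives a chain of information
inequalities from them, realizes them by random bits, and then passes to a
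reduced component of the resulting entropy function. We replace all of these
steps by one explicit function: give $b$ weight $n-2$, give every other
element weight $1$, and truncate the total weight at $n-2$. Checking that it
is reduced takes a few lines, and works for every $n\ge3$. The ingredients
have the following origins.
\begin{enumerate}
\item \emph{Truncated modular functions.}
These are the budget-additive valuations of auction theory \cite{lehmann}.
Rosenm\"uller and Weidner \cite{rw} studied the extremality of their
supermodular counterparts through the linear equations given by the sets
whose weight equals the threshold. Lemma \ref{lemma:sum} is an elementary
form of that idea.
\item \emph{Tight inequalities.}
An inequality that holds for all polymatroids and is tight for a sum is tight
for each summand. This standard observation is also used in \cite{csirmaz}.
Without $b$, our example is the rank function of a circuit, which is
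indecomposable by Nguyen's theorem on connected matroids \cite{nguyen}. For
$n=4$ the whole example is one of the known extremal polymatroids, listed,
e.g., in \cite{sticky}.
\item \emph{Determinants.}
The upper bound is the Cramer--Hadamard argument of \cite{csirmaz} in
condensed form, and no new idea is claimed there. A related doubly
exponential estimate appears in \cite{haiman}.
\end{enumerate}
None of the results just mentioned is assumed in the proofs.

Section \ref{sec:background} fixes the notation. Section \ref{sec:main}
defines $\lambda_n$ and contains the complete proof of Csirmaz's theorem,
followed by the exponential improvement. Section \ref{sec:conclusion}
compares the two methods and says what is left open.

\section{Background}\label{sec:background}

The ground set $N$ has $n\ge2$ elements. We write $f(i)$ for $f(\{i\})$ and
$iA$ for $\{i\}\cup A$. A \emph{polymatroid} on $N$ is a real function $f$ on
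the subsets of $N$ such that $f(\emptyset)=0$ and
\begin{itemize}
\item[(P1)] $f(B)-f(A)\ge0$ whenever $A\subsetneq B$;
\item[(P2)] $f(A)+f(B)-f(A\cap B)-f(A\cup B)\ge0$ whenever neither of $A$,
$B$ contains the other.
\end{itemize}
Given (P1), condition (P2) is equivalent to saying that each increment
$f(iA)-f(A)$ is non-increasing in $A$. The axioms give, for every
$A\subseteq N$,
\begin{equation}\label{eq:basic}
   0\le f(A)\le f(N) \qquad\mbox{and}\qquad f(A)\le\sum_{i\in A}f(i).
\end{equation}

For non-negative weights $w_i$, $i\in N$, put $w(A)=\sum_{i\in A}w_i$. The
\emph{truncation} of the modular function $w$ at $r>0$ is
$$
   f(A)=\min\{w(A),r\}.
$$
It is a polymatroid, since for $i\notin A$ the increment
$f(iA)-f(A)=\min\{w_i,\,r-f(A)\}$ is non-negative and non-increasing in $A$.

Polymatroids can be viewed as vectors with $D=2^n-1$ coordinates, one for
each non-empty subset. They form a cone that is defined by the finitely many
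linear inequalities (P1) and (P2), and that contains no line, as it lies in
the non-negative orthant. For the upper bound we use the textbook description
of such cones \cite[Section 8.8]{schrijver}: every non-zero member is a finite
sum of \emph{extremal} ones, that is, of non-zero members that satisfy $D-1$
linearly independent defining inequalities with equality.

\section{Main Result}\label{sec:main}

Fix $a\in N$. A polymatroid $h$ \emph{does not depend on $a$} if $h(aA)=h(A)$
for every $A$. As $0\le h(aA)-h(A)\le h(a)$, this is the same as $h(a)=0$.
The definitions of \cite{csirmaz} can therefore be stated as follows.

\begin{definition}
A polymatroid $h$ is a \emph{summand} of the polymatroid $f$ if $f-h$ is also
a polymatroid. We call $f$ \emph{$a$-reduced} if its only summand with
$h(a)=0$ is $h=0$.
\end{definition}

\begin{definition}
The number $\lambda_n$ is the supremum of $f(b)/f(a)$ over all $b\in N$ and
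all $a$-reduced polymatroids $f$ on $N$ with $f(a)>0$.
\end{definition}

\begin{theorem}[Csirmaz]\label{thm:main}
For every $n\ge2$ we have
$\displaystyle\frac{n}{2\log_2 n}\le\lambda_n<2^{2^n}$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Let $f$ be $a$-reduced with $f(a)>0$, and
write it as a sum of extremal polymatroids. Each term $e$ is a non-zero
summand of $f$, so $e(a)>0$. It spans the kernel of a $(D-1)\times D$ matrix
of rank $D-1$ whose rows come from (P1) and (P2), and so have Euclidean
length at most $2$. By Cramer's rule, $e$ is proportional to the vector of
signed maximal minors of this matrix. The minors are integers, and by
Hadamard's inequality their absolute values are at most $2^{D-1}$. Hence
$e(b)\le2^{D-1}e(a)$ for every $b\in N$. Summing over the terms gives
$f(b)\le 2^{D-1}f(a)$, thus $\lambda_n\le2^{D-1}<2^{2^n}$.

\medskip

The lower bound rests on one observation.

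\begin{lemma}\label{lemma:sum}
Let $f$ be the truncation of $w$ at $r$, and let $h$ be a summand of $f$. If
$w(A)=r$, then $h(N)=\sum_{i\in A}h(i)$.
\end{lemma}
\begin{proof}
We have $f(N)=f(A)=\sum_{i\in A}f(i)$, all three being equal to $r$. Both $h$
and $f-h$ satisfy the inequalities (\ref{eq:basic}), so these two equalities
hold for $h$ as well.
\end{proof}

Suppose $n\ge3$ and pick $b\ne a$. Let $w_b=n-2$, let $w_i=1$ for $i\ne b$,
and let $f$ be the truncation of $w$ at $n-2$. Then $f(a)=1$ and $f(b)=n-2$.
To see that $f$ is $a$-reduced, take a summand $h$ with $h(a)=0$. For each
$x\ne b$ the set $N\sm\{b,x\}$ has weight $n-2$, so Lemma \ref{lemma:sum}
gives
\begin{equation}\label{eq:circuit}
   h(N)=\Big(\sum_{i\ne b}h(i)\Big)-h(x).
\end{equation}
Thus $h(x)$ has the same value for all $x\ne b$, and this value is $h(a)=0$.
Now (\ref{eq:circuit}) reads $h(N)=0$, so $h=0$. Consequently
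$$
   \lambda_n\ge n-2\ge\frac n3\ge\frac{n}{2\log_2 n},
$$
where the last step uses $2\log_2 n\ge\log_2 9>3$.

For $n=2$ take $f(A)=\min\{|A|,1\}$. By Lemma \ref{lemma:sum} every summand
satisfies $h(N)=h(a)$. So $f$ is $a$-reduced and $\lambda_2\ge1$, as required.
\end{proof}

This completes the proof of Csirmaz's theorem. With other weights the same
lemma gives considerably more.

\begin{theorem}\label{thm:exp}
For every $n\ge2$ we have $\lambda_n\ge2^{\lfloor n/2\rfloor-1}$.
\end{theorem}

\begin{proof}
Put $k=\lfloor n/2\rfloor-1$. Let $N$ consist of $a$, $b$, the elements $x_j$
and $y_j$ for $0\le j<k$, and, if $n$ is odd, one more element of weight $0$.
Set
$$
   w_a=1,\qquad w_{x_j}=w_{y_j}=2^j,\qquad w_b=2^k,
$$
and let $f$ be the truncation of $w$ at $2^k$. Then $f(b)/f(a)=2^k$.

Take a summand $h$ with $h(a)=0$. For $0\le j\le k$ the set
$P_j=\{a,x_0,\dots,x_{j-1}\}$ has weight $2^j$. If $j<k$, then the weight of
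$P_k$ remains $2^k$ when either its element $x_j$ or its subset $P_j$ is
replaced by $y_j$. Applying Lemma \ref{lemma:sum} to $P_k$ and to these two
modified sets, we get
$$
   h(x_j)=h(y_j)=\sum_{i\in P_j}h(i).
$$
As $h(a)=0$, induction on $j$ shows that every $h(x_j)$ is zero. Therefore
$h(N)=\sum_{i\in P_k}h(i)=0$, so $h=0$, and $f$ is $a$-reduced.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

Large singleton ratios occur already among truncated modular functions. Each
set whose weight equals the threshold imposes a linear equation on the
singleton values of a summand, and a few such equations carry the value zero
from $a$ to the whole ground set. The conditions used in \cite{csirmaz}
concern only the increments $f(aA)-f(A)$ of the distinguished element, and it
is noted there that this method cannot by itself go beyond a linear bound.
Lemma \ref{lemma:sum} also uses tight inequalities in which $a$ does not
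appear, so that limitation does not apply to it.

The bound $n-2$ matches the values $\lambda_3=1$ and $\lambda_4=2$ reported
in \cite{csirmaz}, and Theorem \ref{thm:exp} proves the conjecture made there
that $\lambda_n$ is at least exponential in $n$. Neither of our examples
reaches the further values $\lambda_5=4$ and $\lambda_6\ge9$ given in that
paper. We leave open where the order of growth of $\lambda_n$ lies between
the exponential lower bound and the doubly exponential upper bound.

\end{document}
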